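# A Short Proof of the Regret Bounds for Smoothed Online Mirror Descent in Adversarial Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothed Online Mirror Descent (SOMD) learns in episodic Markov Decision Processes whose losses and transitions are adversarial, provided that each transition model is revealed after its episode. Its regret is $\widetilde{\mathcal O}(L^{3/2}\sqrt T+L\overline C^{\mathsf P}_f)$ under full feedback and $\widetilde{\mathcal O}(L^{3/2}\sqrt{XAT}+L\overline C^{\mathsf P}_f)$ under bandit feedback on the losses. Here $T$ is the number of episodes, $L$ the horizon, $X$ the layer width, $A$ the number of actions, and $\overline C^{\mathsf P}_f$ the total distance of the transitions from their running average. We give a short, self-contained proof of these bounds and of their versions for generic smoothing functions, with the algorithm and its parameters unchanged. The proof compares each iterate with a single feasible point, chosen to lie below the next regularization point after rescaling. Its only tools are a coupling of two trajectories and elementary inequalities for the exponential. It also removes an additive term from the original bounds.

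## 1 INTRODUCTION

Markov Decision Processes (MDPs, Puterman, 2014) are the standard model of Reinforcement Learning. In an *adversarial* MDP (Even-Dar et al., 2009), an opponent may alter the environment between episodes, and the agent competes with a fixed policy. If only the losses change, Online Mirror Descent (OMD) over occupancy measures has regret $\widetilde{\mathcal O}(\sqrt T)$ (Zimin & Neu, 2013; Rosenberg & Mansour, 2019). If the transitions change too, sublinear regret is computationally hard (Abbasi-Yadkori et al., 2013). Efficient algorithms therefore pay an additive term measuring how much the transitions vary (Jin et al., 2023).

The paper *No-regret Learning with Revealed Transitions in Adversarial Markov Decision Processes*, cited below as RT, obtains such a guarantee when transitions are disclosed after each episode. Its algorithm, SOMD, takes entropic steps on the occupancy polytope of an aggregate of past transition models, and mixes each iterate with the uniform occupancy measure.

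Since this polytope moves, the usual Bregman divergences do not telescope. RT handles this through nested regret decompositions and a continuity bound for entropy (Sason, 2013). Its Appendices B–F contain 49 auxiliary statements. *Is there one short, direct argument that covers every smoothing function and both feedback models?* We give one.

**Original Contributions.** The setting, the algorithm and the rates in Sections 4 and 5 are due to RT. Our contribution is the proof.

- In Section 3, we recall the simulation lemma, which will pay for every change of transition model.
- In Section 4, we prove the full-feedback results. The main step, Lemma 4.4, uses no optimality condition, three-point identity, Pythagorean theorem or entropy estimate.
- In Section 5, we derive the bandit results from the same lemma. One scalar inequality replaces the separate bias and variance calculations.

The theorems and corollaries carry the same numbers as their counterparts in RT.

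## 2 PROBLEM FORMULATION

**Notation and Definitions.** Products, ratios, functions and inequalities of vectors are coordinatewise. In $\langle a,\log b\rangle$, coordinates where $a=0$ contribute zero. Let $a,b\ge0$, with $b>0$ wherever $a>0$. Then $\log s\le s-1$ gives *Gibbs' inequality*:

$$\langle a,\log(a/b)\rangle\ \ge\ \langle a-b,1\rangle. \tag{1}$$

**Setting.** The states form layers $\mathcal X_0=\{x_0\},\mathcal X_1,\dots,\mathcal X_L=\{x_L\}$, with $|\mathcal X_k|=X_k\le X$. The action set $\mathcal A$ has size $A$, and transitions lead from each layer to the next. Vectors are indexed by the triples in $\mathcal W=\bigcup_{k<L}\mathcal X_k\times\mathcal A\times\mathcal X_{k+1}$. A function of $(x,a)$ is read as a vector that ignores the third index. There are $T\ge2$ episodes, and

$$\Lambda:=\log(2X^2AT)>1.$$

**Interaction Protocol.** An oblivious adversary fixes transition models $P_t$ and losses $\ell_t(x,a)\in[0,1]$. In episode $t$, the agent runs a Markov policy $\pi_t$ in $P_t$ and is then shown $P_t$. Under *full feedback* it also sees all of $\ell_t$. Under *bandit feedback* it sees only the losses along its trajectory. We write $\mathbb E_t$ for expectation given the first $t-1$ episodes.

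**Occupancy Measures.** Let $q^{P,\pi}(x,a,x')$ be the probability that $\pi$, run in $P$, traverses $(x,a,x')$, and write $q(x,a)=\sum_{x'}q(x,a,x')$. These vectors have entries in $[0,1]$ and total mass $L$. For fixed $P$, they form the convex polytope $\Delta(P)$ of nonnegative unit flows from $x_0$ to $x_L$ with $q(x,a,x')=q(x,a)P(x'|x,a)$. Indeed, by induction on the layers, such a flow equals $q^{P,\pi^q}$, where $\pi^q(a|x)\propto q(x,a)$ and $\pi^q$ is arbitrary at states of zero mass. The uniform occupancy measure is $u(x,a,x')=1/(X_kAX_{k+1})$ for $x\in\mathcal X_k$.

**Learning Objectives.** Fix any Markov comparator policy $\pi^\circ$. The regret is

$$\mathcal R_T(\pi^\circ):=\mathbb E\sum_{t=1}^T\langle q^{P_t,\pi_t}-q^{P_t,\pi^\circ},\ell_t\rangle .$$

## 3 SMOOTHED MDPs AND CHANGES OF TRANSITION MODEL

**Smoothed MDP.** Following RT, *smoothing functions* $f_t$ produce transition models $\overline P_t=f_t(P_1,\dots,P_t)$. Set

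$$d(P,P'):=\sum_{k=0}^{L-1}\max_{(x,a)\in\mathcal X_k\times\mathcal A}\|P(\cdot|x,a)-P'(\cdot|x,a)\|_1,\qquad \delta(P,P'):=\min\{1,\tfrac12d(P,P')\}.$$

RT's smoothed transition error and variability are

$$\overline C^{\mathsf P}_f:=\sum_{t=1}^Td(\overline P_t,P_t),\qquad \overline D^{\mathsf P}_f:=\sum_{t=2}^T\max_{x,a}\|\overline P_t(\cdot|x,a)-\overline P_{t-1}(\cdot|x,a)\|_1 .$$

Our analysis uses the quantity

$$K:=1+\sum_{t=2}^T\delta(\overline P_t,\overline P_{t-1})\ \le\ \min\{T,\ 1+\tfrac12L\overline D^{\mathsf P}_f\}.$$

Since $1\le2\log T$, it satisfies

$$K\le3L\rho\quad\text{and}\quad K\le\sqrt{3L\rho T}\qquad\text{whenever }\rho\ge\max\{\log T,\tfrac12\overline D^{\mathsf P}_f\}. \tag{2}$$

**Example 3.1** (Average Smoothing). *If $\overline P_t=\frac1t\sum_{s\le t}P_s$, then $\overline P_t-\overline P_{t-1}=(P_t-\overline P_{t-1})/t$. Hence $\overline D^{\mathsf P}_f\le\sum_{t=2}^T2/t\le2\log T$, and (2) holds with $\rho=\log T$.*

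The next lemma is a form of the simulation lemma of Kearns & Singh (2002).

**Lemma 3.1** (Simulation Bound). *For all models $P,P'$, every policy $\pi$ and every $c\in[0,1]^{\mathcal W}$,*

$$|\langle q^{P,\pi}-q^{P',\pi},c\rangle|\le L\,\delta(P,P').$$

*Proof.* Run $\pi$ in both models. While the two trajectories agree, give them the same action and couple their next states maximally. They first separate on leaving layer $k$ with probability at most $\frac12\max_{(x,a)\in\mathcal X_k\times\mathcal A}\|P(\cdot|x,a)-P'(\cdot|x,a)\|_1$. So they differ with probability at most $\delta(P,P')$. The total cost of either trajectory lies in $[0,L]$. $\square$

**Smoothed Regret.** Write $q_t^\circ:=q^{\overline P_t,\pi^\circ}$, a deterministic vector. The smoothed regret is

$$\overline{\mathcal R}_T(\pi^\circ):=\mathbb E\sum_{t=1}^T\langle q^{\overline P_t,\pi_t}-q_t^\circ,\ell_t\rangle .$$

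Applying Lemma 3.1 to $\pi_t$ and to $\pi^\circ$ in each episode gives

$$\mathcal R_T(\pi^\circ)\le\overline{\mathcal R}_T(\pi^\circ)+L\overline C^{\mathsf P}_f. \tag{3}$$

## 4 SOMD UNDER FULL FEEDBACK ON THE LOSSES

**The Algorithm.** RT's algorithm starts from $q_1=u$ and plays $\pi_t=\pi^{q_t}$. After episode $t$, it forms a feedback vector $g_t$ and computes

$$\overline q_t=(1-\alpha)q_t+\alpha u,\qquad q_{t+1}=\operatorname*{arg\,min}_{q\in\Delta(\overline P_t)}\ \langle q,g_t\rangle+\frac1\eta D_\psi(q,\overline q_t), \tag{4}$$

where $D_\psi(q,q')=\langle q,\log(q/q')\rangle-\langle q-q',1\rangle$. As in all of RT's results, $\alpha=1/(T+1)$. Under full feedback, $g_t=\ell_t$.

**Regret Bounds.** We state the generic result first and then specialize it.

**Theorem 4.1** (Smoothed Regret under Full Feedback). *For any smoothing functions and any $\eta>0$,*

$$\overline{\mathcal R}_T(\pi^\circ)\le LK+\frac{2L\Lambda K}{\eta}+\frac{\eta LT}{2}. \tag{5}$$

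*In particular, if $\rho\ge\log T+\overline D^{\mathsf P}_f$ and $\eta=\sqrt{10L\Lambda\rho/T}$, then $\overline{\mathcal R}_T(\pi^\circ)\le6L^{3/2}\sqrt{T\Lambda\rho}$.*

RT uses this learning rate with $\rho=\rho_T^f:=\log T+\overline D^{\mathsf P}_f+\mathcal H_T$, where $\mathcal H_T\ge0$ is a binary-entropy term. Its bound is $\mathcal O\big(L^2\overline D^{\mathsf P}_f+L^{3/2}\sqrt{T\log(X^2AT)\rho_T^f}\big)$. Since $\Lambda\le2\log(X^2AT)$, Theorem 4.1 implies that bound. It also shows that $\mathcal H_T$ and $L^2\overline D^{\mathsf P}_f$ can be dropped.

**Corollary 4.2** (Smoothed Regret under Full Feedback and Average Smoothing). *With average smoothing and $\eta=\sqrt{18L\Lambda\log(T)/T}$, we have $\overline{\mathcal R}_T(\pi^\circ)\le6L^{3/2}\sqrt{T\Lambda\log T}$.*

**Corollary 4.3** (Overall Regret under Full Feedback). *With the same choices,*

$$\mathcal R_T(\pi^\circ)\le6L^{3/2}\sqrt{T\Lambda\log T}+L\overline C^{\mathsf P}_f .$$

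**Regret Analysis.** Both feedback models rest on the following lemma.

**Lemma 4.4** (Descent Bound). *Run (4) with any feedback satisfying $g_t\ge0$ and $\mathbb E_t[g_t]\le\ell_t$. Put $h_t:=\mathbb E_t[1-e^{-\eta g_t}]/\eta$. Then $0\le h_t\le\ell_t$ and*

$$\overline{\mathcal R}_T(\pi^\circ)\le LK+\frac{2L\Lambda K}{\eta}+\mathbb E\sum_{t=1}^T\langle q^{\overline P_t,\pi_t},\ell_t-h_t\rangle .$$

*Proof.* The bounds on $h_t$ follow from $0\le1-e^{-s}\le s$ for $s\ge0$. Define

$$m_t:=q_t+u/T,\qquad\varepsilon:=1/(X^2AT),\qquad w_t:=\log(2/m_t).$$

Then $q_t+\varepsilon\le m_t\le2$, so $0\le w_t\le\Lambda$.

*One episode.* We have $\overline q_t=\frac{T}{T+1}m_t$, and every feasible point has mass $L$. So (4) says that $q_{t+1}$ minimizes

$$F(q):=\langle q,\log(q/z)\rangle,\qquad z:=m_te^{-\eta g_t},$$

over $\Delta(\overline P_t)$. Compare it with the feasible point $y:=(1-\varepsilon)q_{t+1}+\varepsilon q_t^\circ$, which satisfies $y\le m_{t+1}$:

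$$\begin{aligned}F(q_{t+1})\le F(y)&=(1-\varepsilon)\langle q_{t+1},\log(y/z)\rangle+\varepsilon\langle q_t^\circ,\log(y/z)\rangle\\&\le(1-\varepsilon)F(q_{t+1})+\varepsilon\langle q_t^\circ,\log(m_{t+1}/z)\rangle .\end{aligned}$$

For the first summand we used $\langle q_{t+1},\log(q_{t+1}/y)\rangle\ge0$, which is (1) for vectors of equal mass. Rearranging and dividing by $\varepsilon$ gives

$$F(q_{t+1})\le\langle q_t^\circ,\ \eta g_t+w_t-w_{t+1}\rangle. \tag{6}$$

In the other direction, (1) and $z\le q_te^{-\eta g_t}+u/T$ give

$$F(q_{t+1})\ge L-\langle z,1\rangle\ge\langle q_t,1-e^{-\eta g_t}\rangle-L/T. \tag{7}$$

*All episodes.* Sum by parts, discard $-\langle q_T^\circ,w_{T+1}\rangle\le0$, and apply Lemma 3.1 with the cost $w_t/\Lambda$:

$$\sum_{t=1}^T\langle q_t^\circ,w_t-w_{t+1}\rangle\le\langle q_1^\circ,w_1\rangle+\sum_{t=2}^T\langle q_t^\circ-q_{t-1}^\circ,w_t\rangle\le L\Lambda K .$$

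Now combine (6) and (7), sum over $t$, take expectations and divide by $\eta$. Since $q_t$ is determined before episode $t$,

$$\mathbb E\sum_{t=1}^T\big(\langle q_t,h_t\rangle-\langle q_t^\circ,\ell_t\rangle\big)\le\frac{L+L\Lambda K}{\eta}\le\frac{2L\Lambda K}{\eta}.$$

Finally, $q_t=q^{\overline P_{t-1},\pi_t}$ for $t\ge2$. Lemma 3.1 with the cost $h_t$, and the trivial bound $L$ at $t=1$, give

$$\sum_{t=1}^T\langle q^{\overline P_t,\pi_t}-q_t,h_t\rangle\le LK .$$

Adding the last two displays proves the lemma. $\square$

*Proof of Theorem 4.1 and Corollaries 4.2 and 4.3.* With $g_t=\ell_t$, the inequality $1-e^{-s}\ge s-s^2/2$ gives $\ell_t-h_t\le\eta/2$. Lemma 4.4 then yields (5).

The stated learning rates have the form $\eta=\sqrt{cL\Lambda\rho/T}$, with $\rho$ as in (2). The theorem has $c=10$. The corollaries have $c=18$ and $\rho=\log T$ (Example 3.1). By (2), the right side of (5) is at most

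$$\big(\sqrt3+6/\sqrt c+\sqrt c/2\big)L^{3/2}\sqrt{T\Lambda\rho}\le6L^{3/2}\sqrt{T\Lambda\rho}.$$

Corollary 4.3 follows from (3). $\square$

## 5 SOMD UNDER BANDIT FEEDBACK ON THE LOSSES

**The Algorithm.** Here RT runs (4) with the estimator

$$g_t(x,a)=\frac{\ell_t(x,a)\,\mathbb 1\{(x,a)\text{ is visited in episode }t\}}{q^{P_t,\pi_t}(x,a)+\gamma},\qquad\gamma=\eta .$$

It satisfies $g_t\ge0$ and $\mathbb E_t[g_t]\le\ell_t$, so Lemma 4.4 applies.

**Regret Bounds.** RT's generic result again follows by taking $\rho=\rho_T^f$.

**Theorem 5.1** (Smoothed Regret under Bandit Feedback). *For any smoothing functions and any $\eta=\gamma>0$,*

$$\overline{\mathcal R}_T(\pi^\circ)\le LK+\frac{2L\Lambda K}{\eta}+2\eta LXAT+\tfrac12L\overline C^{\mathsf P}_f. \tag{8}$$

*In particular, if $\rho\ge\log T+\overline D^{\mathsf P}_f$ and $\eta=\sqrt{13L\Lambda\rho/(2XAT)}$, then*

$$\overline{\mathcal R}_T(\pi^\circ)\le11L^{3/2}\sqrt{XAT\Lambda\rho}+\tfrac12L\overline C^{\mathsf P}_f. \tag{9}$$

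**Corollary 5.2** (Smoothed Regret under Bandit Feedback and Average Smoothing). *With average smoothing and $\eta=\gamma=\sqrt{21L\Lambda\log(T)/(2XAT)}$, the bound (9) holds with $\rho=\log T$.*

**Corollary 5.3** (Overall Regret under Bandit Feedback). *With the same choices,*

$$\mathcal R_T(\pi^\circ)\le11L^{3/2}\sqrt{XAT\Lambda\log T}+\tfrac32L\overline C^{\mathsf P}_f .$$

*Proof of Theorem 5.1 and Corollaries 5.2 and 5.3.* Fix $t$ and $(x,a)$. Abbreviate $p=q^{P_t,\pi_t}(x,a)$, $\ell=\ell_t(x,a)$ and $h=h_t(x,a)$. Since $1-e^{-s}\ge s/(1+s)$ for $s\ge0$,

$$h=\frac p\eta\Big(1-e^{-\eta\ell/(p+\eta)}\Big)\ge\frac{p\ell}{p+\eta+\eta\ell}\ge\frac{p\ell}{p+2\eta}.$$

Hence $p(\ell-h)\le2\eta h\le2\eta$. There are at most $LXA$ pairs $(x,a)$, and $\ell_t-h_t$ has entries in $[0,1]$. Lemma 3.1 therefore gives

$$\langle q^{\overline P_t,\pi_t},\ell_t-h_t\rangle\le\langle q^{P_t,\pi_t},\ell_t-h_t\rangle+\tfrac12L\,d(\overline P_t,P_t)\le2\eta LXA+\tfrac12L\,d(\overline P_t,P_t).$$

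Inserting this in Lemma 4.4 yields (8).

The stated learning rates are $\eta=\sqrt{cL\Lambda\rho/(XAT)}$, with $c\in\{13/2,21/2\}$ and $\rho$ as in (2). So the first three terms of (8) total at most

$$\big(\sqrt3+6/\sqrt c+2\sqrt c\big)L^{3/2}\sqrt{XAT\Lambda\rho}\le11L^{3/2}\sqrt{XAT\Lambda\rho}.$$

Corollary 5.3 follows from (3). $\square$

## 6 RELATED WORKS

**Fixed Share.** Mixing with the uniform distribution is the fixed-share update of Herbster & Warmuth (1998). Our summation by parts over bounded log-weights is the standard argument for shifting comparators (Herbster & Warmuth, 2001). The closest analysis is that of Cesa-Bianchi et al. (2012, Lemma 1 and Theorem 2). Their one-step inequality uses the closed form of exponential weights on the simplex. Inequalities (6) and (7) play its role on a moving polytope.

**Moving Occupancy Measures.** Zhao et al. (2022, Lemma 1) track changing comparators on a fixed, clipped occupancy polytope. Moreno et al. (2023; 2025, Lemma 2.1) analyze OMD on the polytopes of slowly varying transition models. They use a divergence between policies and mix the policies, so their results concern a different update. We know of no proof of the SOMD bounds other than RT's.

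**Entropic Projections.** Moving a minimizer toward another feasible point is the classical route to the Pythagorean inequality for relative entropy (Csiszár, 1975). There the step tends to zero. We stop at $\varepsilon=1/(X^2AT)$, where the algorithm's own mixing absorbs the perturbation. This also covers transition models with zero entries, for which the iterates lie where the entropy is not differentiable.

**Implicit Exploration.** The estimator of Section 5 is the implicit-exploration estimator of Kocák et al. (2014). Neu (2015) analyzes it through a rational bound on the logarithm, and our scalar inequality is in the same spirit. Because we leave $1-e^{-\eta g_t}$ unexpanded, its scaled mean $h_t$ is a cost in $[0,1]$ to which Lemma 3.1 applies.

**Adversarial Transitions.** Jin et al. (2023) obtain corruption-dependent regret without observing the transition models. Schlisselberg et al. (2026) avoid the corruption term when only a fixed set of steps is adversarial, at a cost exponential in the number of those steps.

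## 7 DISCUSSION AND CONCLUSIONS

All six regret guarantees of RT follow from Lemmas 3.1 and 4.4, with the original parameters and explicit constants. As in RT, the tuned generic bounds need an upper bound on $\overline D^{\mathsf P}_f$, while average smoothing needs no knowledge of the adversary.

One could also shorten RT's proof by combining the textbook OMD inequality with the fixed-share analysis. That route retains the first-order optimality condition and the Bregman identities behind the OMD inequality. It pays for mixing twice, in the loss and in the potential, and it treats bandit bias and variance separately. The present proof compares two objective values, pays for mixing once in (7), and bounds a single residual $\ell_t-h_t$.

The bounds also suggest a better smoothing function. A jump of $\overline P_t$ adds at most one to $K$, however large it is, so it helps to update the smoothed model rarely. Appendix A uses this to save a factor $\sqrt L$. Nothing above depends on that appendix.

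## A THEORETICAL ANALYSIS WITH DYADIC SMOOTHING

We apply the familiar doubling schedule to the smoothed model. Let $n$ be the largest power of two not exceeding $t$. *Dyadic smoothing* takes $\overline P_t$ to be the mean of the $P_s$ with $n/2<s\le n$. Let $C^{\mathsf P}:=\min_P\sum_td(P_t,P)$ be the corruption measure of Jin et al. (2023), and let $\overline C^{\mathsf P}_{\rm avg}$ be the smoothed transition error of average smoothing.

**Proposition A.1** (Regret with Dyadic Smoothing). *Let $\kappa=1+\log_2T$ and use dyadic smoothing. Under full feedback with $\eta=2\sqrt{\Lambda\kappa/T}$,*

$$\mathcal R_T(\pi^\circ)\le3L\sqrt{T\Lambda\kappa}+3LC^{\mathsf P}.$$

*Under bandit feedback with $\eta=\gamma=\sqrt{\Lambda\kappa/(XAT)}$,*

$$\mathcal R_T(\pi^\circ)\le5L\sqrt{XAT\Lambda\kappa}+\tfrac92LC^{\mathsf P}.$$

*Moreover, $C^{\mathsf P}\le2\overline C^{\mathsf P}_{\rm avg}$.*

*Proof.* The model changes only at powers of two, so $K\le\kappa$. With $K\le T$, this gives $K\le\sqrt{\kappa T}$.

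Let $P$ attain $C^{\mathsf P}$. Since $d$ comes from a norm, $d(\overline P_t,P)\le\frac2n\sum_{n/2<s\le n}d(P_s,P)$. The windows $(n/2,n]$ are disjoint, and each serves at most $n$ episodes. Hence $\sum_td(\overline P_t,P)\le2C^{\mathsf P}$, and so $\overline C^{\mathsf P}_f\le3C^{\mathsf P}$. Both regret bounds now follow from (3), (5) and (8).

For the last claim, let $M_t$ be the running average, so that $(s-1)(M_s-M_{s-1})=P_s-M_s$ for $s\ge2$. The triangle inequality gives

$$C^{\mathsf P}\le\sum_{t=1}^Td(P_t,M_T)\le\sum_{t=1}^Td(P_t,M_t)+\sum_{s=2}^T(s-1)\,d(M_s,M_{s-1})=2\overline C^{\mathsf P}_{\rm avg}.\qquad\square$$
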